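# When to Stop Together? An Exactly Truthful Approximation Scheme for Agents with Independent Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents must agree on when to stop waiting and which candidate to choose. Each observes its own events and may misreport them. The classical mechanisms that make honesty optimal need an exactly optimal plan, which is intractable here. We give a mechanism that is exactly truthful, loses at most ε in expected welfare, and runs in expected time polynomial in 1/ε and the numbers of agents, candidates and periods. We assume risk-neutral agents, monetary payments, bounded private utilities, and private information that can be simulated and evolves independently across agents given public events. Truthfulness is within-period ex post, in expectation over future events and the mechanism's coins. The main step is a general reduction. In any finite-horizon process satisfying these assumptions, with an explicit list of decisions, a fully polynomial approximate planner that tolerates random bonuses on decisions yields an exactly truthful approximation scheme.

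## Introduction

Many decisions are shared by agents who learn different things at different times. Suppose several firms plan a joint warehouse and must choose among a few sites. One firm awaits a tender result and another a sales report. Delay improves the choice, but every firm pays for it. Moreover, a firm can exaggerate its news to promote a site, or overstate its uncertainty to make the others wait.

Reches, Kalech, and Stern (2011) study the single-agent version, timed decision making (TDM), and give a polynomial pessimistic approximation. They close with the problem of a decision shared by agents with different variables and utilities, for which their method grows exponentially.

That problem has two conflicting parts. The group must plan over exponentially many joint states, so it has to approximate. It must also obtain the agents' information, and the standard payments that elicit it rely on exact optimization. With an approximate plan, the usual argument shows only that lying gains little. It says nothing about the decisions that result when agents take those small gains.

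This paper resolves the conflict for risk-neutral agents with bounded private utilities and conditionally independent, simulable information. We (1) show how to sample *exactly* from an entropy-regularized optimal policy, given only a planner that is approximate and sometimes fails; (2) derive a general reduction from approximate planning with random bonuses to exactly truthful dynamic mechanisms; (3) supply the planner for TDM, obtaining an exactly truthful, fully polynomial additive approximation scheme; and (4) show that the payments can be balanced exactly when there is a known independent prior, with truthfulness then holding in the Bayes–Nash sense.

The results are theoretical. The polynomial in (3) has a very large constant degree, and we report no experiments.

## Related Work

TDM builds on Kalech and Pfeffer (2010). Kalech and Reches (2015) analyze optimistic and pessimistic rules for it. These works have a single decision maker.

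The dynamic pivot mechanism (Bergemann and Välimäki 2010) and the balanced team mechanism (Athey and Segal 2013) implement efficient policies, taking the solution of the dynamic program as given. Substituting an approximation into such mechanisms generally destroys truthfulness (Nisan and Ronen 2007). Parkes, Singh, and Yanovsky (2004) use sparse sampling (Kearns, Mansour, and Ng 2002) and obtain approximate truthfulness at a cost exponential in the horizon. In contrast, our truthfulness is exact and our cost is polynomial in the horizon.

For static packing problems, Dughmi and Roughgarden (2014) turn fully polynomial approximation schemes into truthful ones. Our reduction is a dynamic, additive counterpart. Huang and Kannan (2012) show that entropy-regularized welfare maximization is truthful, and our payment formula combines their idea with the dynamic pivot mechanism.

The closest work in technique is by Dughmi et al. (2021). They use Bernoulli factories to sample exponential weights exactly from unbiased samples of the values. We borrow their sampler, and their device of using the expectation of a noisy estimate as a reference point. In a dynamic problem, however, the values are nested nonlinear expectations, and unbiased samples of them are not given. Producing bounded unbiased samples at polynomial cost is our main task.

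Finally, our work relates to planning by simulation. Grill et al. (2019) linearize the regularized Bellman equation around rough estimates, and Meunier, Reisinger, and Zhang (2025) apply multilevel sampling to it. Both compute approximations for a fixed regularization and discount. Zhou et al. (2021) give unbiased estimates for optimal stopping at a cost exponential in the horizon $T$. Goldberg and Chen (2018) approximate general stopping problems in time $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$. Our reduction needs accuracy inverse polynomial in $T$, so we prove the required planning bound below. Like their work and that of Andersen and Broadie (2004), the proof subtracts martingales from the payoff.

## Model Description

**Definition 1 (decision process).** There are $n$ agents, periods $1,\dots,T$, and $k\ge2$ decisions. A state $x=(s,\theta_1,\dots,\theta_n)$ consists of a public state $s$, which includes the period, and a private type $\theta_i$ for each agent.

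- Decision $a$ gives agent $i$ utility $u_i(s,\theta_i,a)\in[-1,1]$.
- The next public state $s'$ is drawn from a law depending on $(s,a)$.
- The next types are then drawn independently, $\theta_i'$ from a law depending on $(s,\theta_i,a,s')$.

Write $r(x,a)=\sum_i u_i(s,\theta_i,a)$. *Welfare* is the total of $r$ over time. $\mathrm{OPT}(x)$ is the largest expected welfare from $x$ of a policy that sees the states.

State spaces are countable. A *simulator* evaluates the utilities and draws from each transition law at any given arguments. Running time counts simulator calls, arithmetic operations on reals, and uniform or Poisson draws at unit cost. Deleting an agent leaves a decision process.

**Definition 2 (multi-agent TDM).** This is a decision process whose decisions are *wait* and $m$ candidates. In the periods after a candidate is chosen, all utilities are zero. In period $T$, *wait* means choosing the first candidate.

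In the original model, an agent has a tree for each candidate. Its internal nodes are time-stamped random variables and its leaves are utilities. The agent's type consists of its trees, its waiting costs and the outcomes it has seen. Choosing a candidate yields the expected utility at the current node of that tree. A simulator call takes time polynomial in the size of the trees.

Definition 2 also lets one variable affect many candidates and public variables affect all agents. Since the trees belong to the type, the mechanism need not know them in advance.

**Proposition 1.** *Finding an optimal first decision in multi-agent TDM is #P-hard, even with explicit trees, two candidates and two periods.*

**Proof:** We reduce from counting knapsack solutions (see Dyer and Frieze 1988). Take positive integers $w_1,\dots,w_n,K$, and scale all utilities into $[0,1]$. Agent $i$ values the first candidate at $w_iX_i$, where $X_i$ is a fair bit revealed in period 2. One more agent values the second candidate at $K$ and has waiting cost $c$.

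Waiting yields $f(K)-c$, where $f(K)=\mathbb E\max(\sum_i w_iX_i,K)$. The value of stopping is known. Binary search on $c$ therefore determines $f(K)$, which is a multiple of $2^{-n}$. Finally, $f(K+1)-f(K)=\Pr(\sum_i w_iX_i\le K)$. ∎

We therefore approximate welfare, while keeping incentives exact.

**Definition 3 (truthful mechanism).** In each period, each agent reports a type, not necessarily consistent with its earlier reports. A *mechanism* then chooses a decision and payments, possibly at random. An agent's *gain* is its total utility minus its total payments.

The mechanism is *truthful* if, after every history and at every state, an agent maximizes its expected gain by reporting truthfully from then on, provided the others do so. This must hold against all adaptive strategies, including those that see the other agents' current types.

This is the within-period ex post notion satisfied by the dynamic pivot mechanism.

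**Theorem 1.** *For every $\varepsilon\in(0,1]$, multi-agent TDM with a simulator has a mechanism with the following properties.*

1. *It is truthful.*
2. *Under truthful reports, its expected welfare from every state $x$ is at least $\mathrm{OPT}(x)-\varepsilon$.*
3. *Each agent's expected payment in each period is nonnegative. When the others are truthful, a truthful agent expects to gain at least as much as it would by paying nothing and letting the mechanism run without it.*
4. *For all reports, its expected running time is polynomial in $n,m,T$ and $1/\varepsilon$.*

The theorem follows from a reduction that is not specific to stopping. Let $\xi$ be uniform on a finite list of rationals. Suppose that in each period the planner sees fresh independent copies $\xi_a$, and collects the *bonus* $\xi_a$ if it decides $a$. The optimal value is zero after period $T$ and otherwise satisfies

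$$V^\xi(x)=\mathbb E\max_a\big\{r(x,a)+\xi_a+\mathbb E[V^\xi(x')\mid x,a]\big\}.$$

**Definition 4 (plannable family).** A family of decision processes, closed under deleting an agent, is *plannable* if a randomized algorithm estimates $V^\xi(x)$ within any given $\delta$ with probability at least $3/4$. Its time must be polynomial in $n,k,T,1/\delta$, and the length and largest absolute entry of the list.

**Theorem 2.** *Every plannable family with a simulator has mechanisms with properties 1–4, with $k$ in place of $m$.*

Some planning assumption is necessary, because running a near-optimal mechanism on simulated agents estimates OPT.

## An Approximate Solution

Fix $\eta\in(0,1]$ and put

$$F(q)=\eta\ln\Big(\frac1k\sum_a e^{q_a/\eta}\Big).$$

This function is monotone and 1-Lipschitz in the maximum norm. It lies between $\max_a q_a-\eta\ln k$ and $\max_a q_a$. Set $V=0$ after period $T$, and define

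$$Q(x,a)=r(x,a)+\mathbb E[V(x')\mid x,a],\qquad V(x)=F(Q(x,\cdot)),$$

$$\pi(a\mid x)=\tfrac1k\, e^{(Q(x,a)-V(x))/\eta}.\tag{1}$$

Let $V^{-i},Q^{-i},\pi^{-i}$ be the same objects with agent $i$ deleted.

**The mechanism.** At the reported state $\hat x$, draw $a$ from $\pi(\cdot\mid\hat x)$. Charge each agent $i$ a bounded random amount whose conditional mean is

$$\eta\ln\frac{\pi(a\mid\hat x)}{\pi^{-i}(a\mid\hat x)}.\tag{2}$$

For example, suppose there are two decisions and an agent's report raises the probability of waiting from $1/2$ to $3/4$. On average it pays $\eta\ln(3/2)$ if the group waits and receives $\eta\ln2$ if it stops.

We implement (1) and (2) exactly without computing either of them.

**Definition 5 (estimator).** A *$B$-estimator* of a number $\mu$ is a procedure whose independent runs return values in $[-B,B]$ with mean exactly $\mu$.

We use a theorem of Huber (2016). Suppose a coin has unknown bias $p$, and numbers $C>1$ and $g\in(0,1)$ with $Cp\le1-g$ are known. Then a coin of bias exactly $Cp$ can be simulated with $O(C/g)$ expected flips. Part (b) below is due to Dughmi et al. (2021).

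**Lemma 1.** *Let $B\ge1$.*

*(a) If $|\mu|\le d\le B/4$ for a known $d>0$, a $B$-estimator of $\mu$ yields a $2d$-estimator of $\mu$ using $O(B^2/d^2)$ expected runs.*

*(b) From $B$-estimators of $\mu_1,\dots,\mu_k$, one can draw $a$ with probability proportional to $e^{\mu_a/\eta}$, at expected cost polynomial in $k$ and $B/\eta$.*

*(c) At such a cost one also obtains a $B$-estimator of $F(\mu)$.*

**Proof:** A $B$-estimator of $\mu$ gives a coin of bias $p=\frac12+\frac{\mu}{2B}$.

(a) Put $g=d/(2B)$. Multiply the bias by $1/(\frac12+2g)$, which leaves it at most $1-g$. Take the complement, and multiply its bias by $(\frac12+2g)/(4g)$. The resulting bias is $\frac12-\frac{\mu}{4d}\in[\frac14,\frac34]$. Return $-2d$ on heads and $2d$ on tails. Each multiplication costs a factor $O(1/g)$.

(b) Let the biases be $p_a$ and put $\lambda=2B/\eta$. Let $w$ be the expected largest empirical frequency when each coin is flipped $\lceil k\lambda^2\rceil$ times. Then $\max_a p_a\le w\le\max_a p_a+1/\lambda$, and we can flip a coin of bias $w$.

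A fair mixture gives bias $(1+p_a-w)/2\le1/2$. Multiply it by $2\lambda/(\lambda+1)$ and take the complement, obtaining bias $(1+\lambda(w-p_a))/(\lambda+1)$. Pick $a$ uniformly, and accept it if a Poisson$(\lambda+1)$ number of flips of this coin are all tails. This has probability $e^{-1-\lambda(w-p_a)}$, which is proportional to $e^{\mu_a/\eta}$. Repeat until acceptance. Each round succeeds with probability at least $e^{-2}/k$.

(c) We have $F(\mu)=\int_0^1\nabla F(t\mu)\cdot\mu\,dt$, and $\nabla F(t\mu)$ is the distribution in (b) for $t\mu$. Draw $t$ uniformly, draw $a$ from that distribution, and run the estimator of $\mu_a$ afresh. ∎

We also use random truncation of a series, a standard way to remove bias (see Rhee and Glynn 2015). Put $\rho=1/(4T)$. Let $f(z)=\sum_{j\ge1}c_jz^j$ with $|c_j|\le1$, and let $Z$ be an estimator. The procedure SERIES$(f,Z)$ draws $N\ge1$ with $\Pr(N\ge j)=\rho^{j-1}$, takes independent runs $Z_1,\dots,Z_N$, and returns

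$$\sum_{j=1}^N c_j\,\rho^{1-j}Z_1\cdots Z_j.$$

**Lemma 2.** *If $Z$ is a $\zeta$-estimator of $z$ and $\zeta\le\rho^2$, then SERIES$(f,Z)$ is a $\zeta/(1-\rho)$-estimator of $f(z)$. It uses $1/(1-\rho)$ expected runs of $Z$.*

**Proof:** Term $j$ is bounded by $\zeta\rho^{j-1}$. It is present with probability $\rho^{j-1}$, so it contributes $c_jz^j$ to the mean. Also $\mathbb EN=\sum_j\rho^{j-1}$. ∎

Now take a plannable family, and set $M=nT$ and $\delta=\eta/(128T^3)$. Note that $|V|\le M$.

The planner can approximate $V$. Indeed, $F(q)=\mathbb E\max_a(q_a+\Gamma_a)$, where the $\Gamma_a$ are independent Gumbel variables of scale $\eta$ and mean $-\eta\ln k$. This is the identity behind dynamic logit models (Rust 1987). Truncating $\Gamma$ and taking approximate quantiles gives a list, of polynomial length and magnitude, whose uniform variable $\xi$ can be coupled to $\Gamma$ with $\mathbb E|\xi-\Gamma|\le\delta/(4kT)$. Backward induction gives $|V^\xi-V|\le\delta/4$.

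Take a median of planner runs and clip it to $[-M,M]$. At polynomial cost, this estimates $V(x)$ within $\delta/2$, except with probability $\delta/(4M)$.

Let $U(x)$ be the *expectation* of this output, with $U=0$ after period $T$. Although individual runs may fail, $U$ is a fixed function with an $M$-estimator, and $|U-V|\le\delta$ at every state. Define

$$q(x,a)=r(x,a)+\mathbb E[U(x')\mid x,a],\qquad \pi_0(a\mid x)\propto e^{q(x,a)/\eta},$$

$$h(x)=F(q(x,\cdot))-U(x).$$

We have a $2M$-estimator of $q$. By Lemma 1(b,c), we can sample $\pi_0$ and obtain a $3M$-estimator of $h$. Since $|q-Q|\le\delta$, we have $|h|\le2\delta$. Lemma 1(a) therefore gives a $4\delta$-estimator of $h$. All of these have polynomial expected cost.

What remains is the error $D=(V-U)/\eta$. Put $z(x,a)=\mathbb E[D(x')\mid x,a]$. Then $Q=q+\eta z$, and so

$$D(x)=\frac{h(x)}\eta+\ln\Big(1+\sum_a\pi_0(a\mid x)\big(e^{z(x,a)}-1\big)\Big).\tag{3}$$

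Algorithm 1 samples this identity.

> **Algorithm 1** CORRECTION (**input:** state $x$)
>
> 1. If $x$ is past period $T$, return 0.
> 2. Define procedure $Z_a$: draw $x'$ from $(x,a)$ and return CORRECTION$(x')$.
> 3. Define procedure $W$: draw $a$ from $\pi_0(\cdot\mid x)$ and return SERIES$(e^z-1,\,Z_a)$.
> 4. Let $\hat h$ be a run of the $4\delta$-estimator of $h(x)$.
> 5. Return $\hat h/\eta+{}$SERIES$(\ln(1+z),\,W)$.

The recursion has depth up to $T$, but each call branches with probability only $O(1/T)$.

## Analysis

We first establish the economic properties, then the exactness of the implementation, and finally the planner for TDM.

**Proposition 2.** *With $\eta=\varepsilon/(kT)$, the mechanism defined by (1) and (2) has properties 1–3 in every decision process.*

**Proof:** Fix agent $i$ and let $\Phi=V-V^{-i}$. The process without $i$ does not depend on $\theta_i$. Hence (1) gives

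$$u_i+\mathbb E[\Phi(x')\mid x,a]=Q(x,a)-Q^{-i}(x,a)=\Phi(x)+\eta\ln\frac{\pi(a\mid x)}{\pi^{-i}(a\mid x)}.$$

Suppose the others are truthful, so that $\pi^{-i}(\cdot\mid\hat x)=\pi^{-i}(\cdot\mid x)$. Subtract (2), average over $a\sim\pi(\cdot\mid\hat x)$, and sum over the remaining periods. Under any strategy, the agent's expected gain from $x$ is

$$\Phi(x)-\eta\,\mathbb E\sum_t \mathrm{KL}\big(\pi(\cdot\mid\hat x_t)\,\big\|\,\pi(\cdot\mid x_t)\big),$$

where KL is relative entropy. Every term is nonnegative and vanishes under truthful reports. This proves property 1. It also shows that any lie that changes the decision probabilities is strictly harmful.

The same calculation, with decisions drawn from $\pi^{-i}$ and no payment, shows that staying out yields at most $\Phi(x)$. The expected payment in a period is $\eta\,\mathrm{KL}(\pi(\cdot\mid\hat x)\|\pi^{-i}(\cdot\mid\hat x))\ge0$. This proves property 3.

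Finally, $V(x)=\sum_a\pi(a\mid x)Q(x,a)-\eta\,\mathrm{KL}(\pi(\cdot\mid x)\|\text{uniform})$. By backward induction, the expected welfare of $\pi$ is at least $V$, and $V\ge\mathrm{OPT}-T\eta\ln k$. This proves property 2. ∎

**Proposition 3.** *In a plannable family, one can sample $\pi(\cdot\mid x)$ exactly and run an $(M+1)$-estimator of $V(x)$, in expected time polynomial in $n,k,T,1/\eta$.*

**Proof:** Put $\alpha=4\delta/\eta=1/(32T^3)$. Define $d_0=0$ and $d_j=\alpha+(1-\rho)^{-2}d_{j-1}$. Since $(1-\rho)^{-2T}\le2$, we have $d_j\le2T\alpha=\rho^2$ for $j\le T$.

We claim that, with $j$ periods left, CORRECTION is a $d_j$-estimator of $D$. This is clear for $j=0$. By induction, $Z_a$ is a $d_{j-1}$-estimator of $z(x,a)$. By Lemma 2, $W$ estimates the sum in (3) with bound $d_{j-1}/(1-\rho)\le d_j\le\rho^2$. A second application of Lemma 2 and equation (3) prove the claim.

A call makes $(1-\rho)^{-2}$ direct recursive calls in expectation. Thus each depth has at most two expected calls. The remaining work in a call has polynomial expected cost, uniformly in the state, so the total expected cost is polynomial. The identity $V=U+\eta D$ gives the estimator of $V$.

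To sample $\pi$, draw $a$ from $\pi_0$ and let $Y$ be a run of SERIES$(e^z-1,Z_a)$. Then $|Y|\le\rho^2\le1/16$. Accept $a$ with probability $(1+Y)/2$, and otherwise repeat. The accepted decision has probability proportional to $\pi_0(a\mid x)e^{z(x,a)}$, and hence to $e^{Q(x,a)/\eta}$. The expected number of rounds is less than three. ∎

**Proof of Theorem 2:** Expression (2) equals $(Q-V)-(Q^{-i}-V^{-i})$ at $(\hat x,a)$. Proposition 3, together with one simulated transition for $Q$ and one for $Q^{-i}$, gives estimators of all four terms. Run them with fresh randomness after drawing $a$. Proposition 2 completes the proof. ∎

### Planning when to stop

It remains to prove that multi-agent TDM is plannable. The notation in this part is local to it.

**Definition 6 (offer process).** States have times in $\{0,\dots,T\}$. From state $x$, a simulator returns END or an *offer* $(x',y)$, consisting of a later state and a payoff. An offer may carry extra data, but the law of subsequent offers depends only on its state. At most one offer can be accepted, and only when it appears. Accepting none yields zero.

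The *value* is $C(x)=\mathbb E\max(y,C(x'))$, with END contributing zero. The process has *range* $R$ if always $|y|\le R$. It has *length* $H$ if, from every state, the expected number of offers is at most $H$.

By backward induction, $C(x)$ is the best expected payoff. This remains true for rules that see extra information, provided the law of future offers is still determined by the current state.

Number the offers $(x_t,y_t)$, $t\ge1$, and put $G_t=y_t-C(x_t)$. Suppose a rule accepts offer $\sigma$, with $\sigma=\infty$ and $y_\sigma=G_\sigma=0$ if it accepts none. Telescoping the equation for $C$ gives

$$C(x)-\mathbb E y_\sigma=\mathbb E\Big[G_\sigma^-+\sum_{t<\sigma}G_t^+\Big].\tag{4}$$

We alternate two transformations. The first shortens the process, and the second shrinks its range.

**Lemma 3.** *Suppose a process has range $R$ and length $H$, and $\nu=R/\delta$ is a positive integer. Dropping some offers gives a process of length $\nu(2\nu+1)$ whose value satisfies $C-2\delta\le C'\le C$. A call to it costs $O(\nu(H+1)^2)$ expected operations and calls to the old process.*

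**Proof:** The *level* of an offer is $\lfloor y/\delta\rfloor$. At each offer, simulate $\nu$ independent continuations. Keep the offer if at least one continuation contains only strictly lower levels. The cost bound is immediate.

On any path, at most $2\nu+1$ offers have a level above all later levels. An offer is kept with at most $\nu$ times its conditional probability of having this property. This gives the length bound.

Fix a level $\ell$ and an offer of level at least $\ell$. We claim that, with probability at least $1-1/(\nu+1)$, this offer or a later one of level at least $\ell$ is kept. Let $p$ be the probability that no later offer has such a level. By backward induction on time, the failure probability is at most

$$(1-p)^\nu\Big(p+\frac{1-p}{\nu+1}\Big)=\frac{(1-p)^\nu(1+\nu p)}{\nu+1}\le\frac1{\nu+1}.$$

Now follow an optimal rule until it would accept an offer. From that offer on, accept the first kept offer of at least the same level. The loss is at most $\delta+R/(\nu+1)\le2\delta$. Dropping offers cannot increase the value. ∎

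The second transformation uses rough advice about $C$. Where the advice is decisive, it certifies waiting or stopping, as the pessimistic and optimistic rules do. Among the other offers, we thin out the stopping points until an optimal rule rarely meets one.

For now, an *estimate within* a tolerance means an empirical mean, projected onto the interval of that radius around the true mean. The projection cannot be implemented, and we remove it later. Given integers $b$ and $\kappa\ge1$, we use enough samples that the projection changes the estimate with probability at most $2\exp(-b^\kappa)$.

**Lemma 4.** *Let $b\ge10^8$, $\delta=\varepsilon/b$ and $\Delta=2\varepsilon b$. Suppose a process has range $\varepsilon b^{12}$ and length $b^{27}$, and each offer $(x,y)$ carries advice $\hat c$ with $|\hat c-C(x)|\le\Delta$. Then there are a function $J$ and a process of range $\varepsilon b^6$ and length $b^{27}$ whose value satisfies*

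$$|C-J-C'|\le2\delta.$$

*Its offers are old offers with an estimate of $J(x)$ within $\delta$ subtracted from the payoff. A call to it, or one such estimate, uses $b^{O(\kappa)}$ expected operations, estimates and calls to the old process.*

**Proof:** Call an offer *low* if $y-\hat c<-\Delta$, *high* if $y-\hat c>\Delta$, and *middle* otherwise. These cases imply $G<0$, $G>0$ and $|G|\le2\Delta$, respectively. Set

$$L=27,\qquad N=14L^2b,\qquad \gamma=\frac{\delta}{2\Delta N}.$$

*Marks.* We assign nested marks $0,\dots,L+1$, using fresh randomness at each offer. High offers get all marks, low offers get none, and middle offers get mark 0. Let $\sigma_l$ be the first offer with mark $l$, and define

$$J_l(x)=\mathbb E_x\,y_{\sigma_l},\qquad \Lambda_l(x)=\mathbb E_x\sum_{t<\sigma_l}G_t^+.$$

For $l<L$, at a middle offer $(x,y)$ with mark $l$, take an estimate $\hat J_l$ of $J_l(x)$ within $\Delta$. If $y-\hat J_l>6\Delta$, call the offer *$l$-firm* and give it mark $l+1$. Otherwise give it that mark with probability $1/b$. A middle offer with mark $L$ gets mark $L+1$ with probability $\gamma$.

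Equation (4) gives

$$\Lambda_l\le C-J_l\le\Lambda_l+2\Delta.\tag{5}$$

At a tested offer, $y-\hat J_l$ therefore lies in $[\Lambda_l-3\Delta,\Lambda_l+5\Delta]$. Hence $\Lambda_l>\Delta$ at an $l$-firm offer, and $\Lambda_l\le9\Delta$ at any other tested offer.

*Waiting for a mark loses little.* Clearly $\Lambda_0=0$. Let $l<L$. In expectation, at most $b-1$ offers with mark $l$ precede $\sigma_{l+1}$. Each is middle and not $l$-firm. It contributes at most $2\Delta$ to the sum of the $G_t^+$, and the stretch before the next mark $l$ contributes at most $9\Delta$ in conditional expectation. Thus $\Lambda_{l+1}\le\Lambda_l+11b\Delta$. With $S=13Lb\Delta$, we obtain

$$\Lambda_l+2\Delta\le S\quad(l\le L).$$

The same argument, with $1/\gamma-1$ in place of $b-1$, gives $\Lambda_{L+1}\le S/\gamma$.

*An optimal rule meets few marks.* Let $\tau$ be the first offer with $G>0$. This rule is optimal by (4), and no high offer precedes it. For $l<L$ we claim that

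$$\mathbb E\sum_{t<\tau,\ t\text{ has mark }l}\Lambda_l(x_t)\le S.$$

The left side is the expected sum of $G^+$ over the disjoint stretches strictly between these offers and their next marks $l$. Terms before $\tau$ vanish. The rest form a single stretch starting at $\tau$, which is empty unless $\tau$ lacks mark $l$. In that case $\tau$ is middle, and the stretch has conditional expectation at most $2\Delta+\Lambda_l(x_\tau)\le S$.

It follows that at most $S/\Delta=13Lb$ offers before $\tau$ are $l$-firm, in expectation. A middle offer gets mark $L$ without ever being firm with probability at most $b^{-L}$, so at most one such offer is expected on the whole path. Hence at most $1+13L^2b\le N$ offers with mark $L$ are expected before $\tau$.

Put $\sigma=\sigma_{L+1}$ and $J=J_{L+1}$. Then $\Pr(\sigma<\tau)\le\gamma N$. By (4), the rule $\min(\sigma,\tau)$ loses at most $2\Delta\gamma N=\delta$. It never accepts a low offer.

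*The new process.* Skip low offers, and return END at the first mark $L+1$ or at the old END. Pass on the other offers, subtracting an estimate of $J(x)$ within $\delta$. This does not increase the length.

For any rule $\omega\le\sigma$ that accepts no low offer, the Markov property gives

$$\mathbb Ey_\omega-J(x)=\mathbb E\big[(y_\omega-J(x_\omega))\mathbf 1_{\omega<\sigma}\big].$$

The supremum of the left side is within $\delta$ of $C-J$. The supremum of the right side is within $\delta$ of $C'$. This proves the error bound.

Every offer passed on is middle. By (5), its new payoff has magnitude at most

$$4\Delta+\delta+S/\gamma\le\varepsilon(8b+1+1456L^3b^5)\le\varepsilon b^6.$$

By Hoeffding's inequality, $2b^{26+\kappa}$ simulated paths suffice for each estimate. Each path has at most $b^{27}$ expected offers. Deciding mark $l+1$ requires only marks up to $l$ on those paths. The nesting depth is at most $L+2$, which gives the cost bound. ∎

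**Proposition 4.** *There are absolute constants $K,p$ such that, for every offer process of range 1, every state $x$ and every $\varepsilon\in(0,1)$, one can estimate $C(x)$ within $\varepsilon$, with probability at least $3/4$, in time $KT^2\varepsilon^{-p}$.*

**Proof:** We use induction on $\lceil\log_2(1/\varepsilon)\rceil$. For an accuracy of 1 or more, the answer 0 suffices.

Let $\beta=10^8$ and $b_i=\beta^{2^{I-i}}$ for $0\le i\le I$, where $I\ge0$ is least such that $\varepsilon b_0^{12}\ge1$. Then $b_0\le\beta/\varepsilon$ and $\prod_{l\ge i}b_l\le b_i^2$. Put $\delta_i=\varepsilon/b_i$, so that $\sum_i\delta_i\le2\varepsilon/\beta$.

*Stages.* Starting from the given process $P_0$, we build processes $P_i$ of range $\varepsilon b_i^{12}$. Stage $i$ applies Lemma 3 with tolerance $\delta_i$, giving a process $\bar P_i$ of length $b_i^{27}$. If $i<I$, it then applies Lemma 4 with $b=b_i$, giving a function $J^{(i)}$ and the process $P_{i+1}$. The range is as required because $b_i^6=b_{i+1}^{12}$. The value $\bar C_i$ of $\bar P_i$ satisfies

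$$\Big|C-\sum_{l<i}J^{(l)}-\bar C_i\Big|\le4\sum_{l\le i}\delta_l.\tag{6}$$

The advice in stage $i$ comes from recursive calls on the *original* process, at the coarser accuracy $\varepsilon b_i$. At an offer's state $x'$, take the median of $O(b_i^\kappa)$ such calls and project it onto $C(x')\pm\varepsilon b_i$. By induction, the projection acts with probability at most $2\exp(-b_i^\kappa)$. Subtract the estimates of $J^{(l)}(x')$, $l<i$, which the offer carries from earlier stages. By (6), the result differs from $\bar C_i(x')$ by at most $\varepsilon b_i+5\sum_l\delta_l\le2\varepsilon b_i$, as Lemma 4 requires.

*Output.* The last process $\bar P_I$ has range $R=\varepsilon\beta^{12}$ and length $H=\beta^{27}$. Allowing only its first $d$ offers loses at most $RH/d$. Estimate this restricted value by nested sampling, with $w$ calls at each node of a tree of depth $d$. Each depth adds at most $R/\sqrt w$ to the mean absolute error.

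Absolute constants $d,w$ thus give mean absolute error at most $\varepsilon/40$, using a constant number $Z$ of calls. Add estimates of $J^{(l)}(x)$ within $\delta_l$ for all $l<I$. By (6) and Markov's inequality, the sum is within $\varepsilon$ of $C(x)$ with probability at least $0.95$.

*Cost.* For $i\ge1$, $P_i$ has length $b_i^{54}$. By the two lemmas, a request to stage $i$ causes $b_i^{O(\kappa)}$ expected operations, estimates, recursive calls and calls to $P_i$. In stage 0, the operations and calls to $P_0$ have an additional factor $O(T^2)$.

These bounds are uniform in the state, so they multiply across stages. Since $\prod_{l\ge i}b_l\le b_i^2$, the expected total for stage $i$ is at most $Zb_i^{c\kappa}$ for an absolute constant $c$, apart from that additional factor.

The probability that any projection acts is therefore at most

$$\sum_i2Zb_i^{c\kappa}\exp(-b_i^\kappa).$$

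The $b_i$ are distinct integers of size at least $\beta$. We can thus fix an absolute constant $\kappa$ that makes this at most $0.05$. The actual algorithm omits the projections, and agrees with the analyzed one unless a projection acts.

Write $\Psi(\varepsilon)=KT^2\varepsilon^{-p}$. The analyzed algorithm has expected cost at most

$$O\big(ZT^2(\beta/\varepsilon)^{c\kappa}\big)+\Psi(\varepsilon)\sum_iZb_i^{c\kappa-p}.$$

Choose $p\ge c\kappa$ so that the last sum is at most $1/20$ for every $I$. Then choose $K$ so that the first term is at most $\Psi(\varepsilon)/20$. Abort the run if its cost reaches $\Psi(\varepsilon)$. By Markov's inequality, this adds at most $0.1$ to the failure probability, for a total of at most $0.2$. ∎

**Proof of Theorem 1:** Consider multi-agent TDM with bonuses, from a state where no candidate has been chosen. In each remaining period $t$, make one offer. Its payoff is the sum of

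- the welfare and bonuses collected by waiting so far;
- the largest $r(x_t,a)+\xi_a$ over decisions $a$ that choose a candidate; and
- the value $(T-t)\,\mathbb E\max_a\xi_a$ of the later periods, computed from the list.

The offer's state records $x_t$ and the total that will have been collected if the group waits again. If a candidate has already been chosen, the value is simply $\mathbb E\max_a\xi_a$ per remaining period.

Payoffs have magnitude at most $T(n+\max|\xi|)$. Shift and scale them into $[0,1]$. Declining the last offer is then never useful, so the value of the offer process is $V^\xi$ after the same shift and scaling. By Proposition 4, multi-agent TDM is plannable, and Theorem 2 applies. ∎

### Balancing the budget

Partners may prefer that no money leave the group. The balancing method of Athey and Segal (2013) is linear, so it can be carried out with estimators.

**Corollary 1.** *In Theorems 1 and 2, suppose that $n\ge2$, that initial types are drawn independently from known distributions that can be sampled, and that agents report without seeing the others' current types. Then properties 2 and 4 can be achieved with payments that sum to zero in every period of every run, and with truthful reporting an exact Bayes–Nash equilibrium.*

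**Proof:** Let $P_i(x)$ be agent $i$'s expected total payment from $x$ in the original mechanism under truthful play. Simulating that mechanism gives an estimator of it.

In each period, let $P_i^j$ be the expectation of $P_i$ at the current public state when agents $1,\dots,j$ have their reported types and the remaining types are redrawn. They are drawn from the transition laws applied to their previous reports, or from the priors in period 1. Keep the decision rule. Charge agent $i$ an unbiased estimate of $P_i^i-P_i^{i-1}$, and divide it equally among the others.

Suppose all agents except $i$ are truthful. For $j\ne i$, agent $j$'s report has exactly the law used in redrawing, independently of the other current reports given the past and the public state. So every difference $P_l^j-P_l^{j-1}$ has mean zero, whatever strategy $i$ uses.

Hence $i$'s receipts have mean zero, and its charges have the same mean as the sum over periods of $P_i^n-P_i^0$. Now $P_i^n=P_i(\hat x)$ equals the current expected original payment plus the expectation of the next period's $P_i^0$. The sum therefore telescopes to the expected original payments minus a constant that does not depend on $i$'s strategy. Proposition 2 shows that truthful reporting is a best response. ∎

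We do not claim property 3 for the balanced mechanism.

## Summary and Future Work

We studied a stopping decision shared by risk-neutral agents with bounded private utilities and conditionally independent, simulable information. Exact welfare maximization is #P-hard, yet exact truthfulness with additive welfare loss ε is attainable in fully polynomial expected time. The reduction applies to every plannable family. It treats the expectation of an approximate planner as a fixed reference, and removes the remaining error by a recursion that rarely branches.

Several questions remain. The reduction has moderate polynomial overhead, but the stopping planner is far from practical, and a bound of small degree would be valuable. Our guarantees hold in expectation, so they do not cover risk-averse agents or hard limits on payments. It is also open whether a truthful scheme can achieve a small relative error without a known bound on the utilities.
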